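# Deep Multi-Task ReLU Networks Connect the Dots

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper identifies the functions learned by deep ReLU networks that interpolate many tasks with the smallest sum of squared weights. With one input and one hidden layer, the multi-task solution is known to be almost always the connect-the-dots interpolant. We prove that the same interpolant governs deep networks, including networks with multivariate inputs.

For univariate inputs and diverse tasks, we bound the deviation of every solution from connect-the-dots, uniformly in the depth. We then consider $N$ Gaussian inputs in any fixed dimension $d\ge4$, with $T\gg\log N$ noisy tasks and depth $L\gg\log^2N$. Asymptotically, every global minimizer sorts the data along one scalar feature and connects the dots in that order. This feature converges to a top principal component of the inputs, whatever the target functions are. We also obtain the minimal cost with its sharp constant and a formula for the prediction error.

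## 1 Introduction

This paper asks which function a fully connected ReLU network computes when it fits many tasks with minimal weight decay. Nakhleh, Shenouda and Nowak (2024) answered this for shallow networks with a single input: the solution almost always joins consecutive data points by straight lines. They proposed the extension to deep networks as future work. The obstacle is that a deep network can reuse the nonlinearities of its early layers, and its cost in function space is neither convex nor explicitly known. We show that having many tasks removes this obstacle.

We study networks $f_\theta:\mathbb R^d\to\mathbb R^T$ of depth $L\ge2$, defined by
$$
z_1(x)=W_1x+b_1,\qquad z_\ell(x)=W_\ell\big(z_{\ell-1}(x)\big)_++b_\ell\quad(2\le\ell\le L),\qquad f_\theta(x)=z_L(x)+Ax. \tag{1}
$$
The ReLU $(\cdot)_+$ acts entrywise, each of the $T$ outputs is a task, and $Ax$ is a residual connection. Given data $(x_1,y_1),\dots,(x_N,y_N)\in\mathbb R^d\times\mathbb R^T$, we fix any hidden widths of at least $N^2+2$ and consider
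$$
\min_\theta\ \sum_{\ell=1}^L\|W_\ell\|_F^2\quad\text{subject to}\quad f_\theta(x_i)=y_i,\quad i=1,\dots,N. \tag{2}
$$
The biases and the residual connection are not penalized. For distinct inputs the minimum is attained, because these parameters can be moved into a bounded set without changing the outputs on the data.

By homogeneity of the ReLU and the AM–GM inequality, every solution of (2) also solves
$$
\min_\theta\ P:=\prod_{\ell=1}^L\|W_\ell\|_F\quad\text{subject to}\quad f_\theta(x_i)=y_i,\quad i=1,\dots,N, \tag{3}
$$
and the optimal value of (2) is $LP^{2/L}$. We call $P$ the *cost* of the network. A network with $P>0$ can be rescaled, without changing its function, so that $\|W_\ell\|_F=1$ for $\ell<L$ and $\|W_L\|_F=P$. We call such a network *normalized*.

Our contributions are as follows.

**Univariate Solutions at Every Depth.** For $d=1$ and diverse tasks, additional layers lower the cost by only a vanishing fraction. Every solution is close to the connect-the-dots interpolant, in a sense weighted by how far its consecutive slope changes are from being aligned. The bounds are deterministic and independent of depth and width (Theorem 3.1).

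**Multivariate Solutions Connect the Dots Along a Principal Component.** For Gaussian inputs with $d\ge4$, polylogarithmically many noisy tasks and layers force every solution to be asymptotically a connect-the-dots interpolant in one scalar feature. We identify this feature and the leading constant of the cost (Theorem 4.1).

**The Prediction Error.** Outside a set of inputs of vanishing probability, we compute the limiting error of these solutions (Corollary 2). They retain only the dependence of the targets on the top principal component, even if all targets share some other relevant direction.

## 2 Related Works

**Characterizations of shallow solutions:** Savarese et al. (2019) identified the univariate shallow cost with the second-order total variation. Hanin (2021) and Debarre et al. (2022) described the single-task solutions, and Joshi et al. (2024) studied their risk on noisy data. Nakhleh et al. (2024) proved that the multi-task solution is unique unless two consecutive slope changes are nonzero and aligned. For multivariate inputs, they related shallow many-task solutions to regression with a kernel determined by the optimal neurons. We use piecewise linear dual certificates, as Debarre et al. do.

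**Function spaces of deep networks:** Parhi and Nowak (2022), Heiss et al. (2022) and Shenouda et al. (2024) give variational descriptions of deep vector-valued networks. Ongie and Parhi (2026) study the quasi-Banach spaces induced by weight decay. Ergen and Pilanci (2021) obtain linear spline solutions on rank-one data for restricted deep architectures.

The fact that a ReLU does not increase the variation of a derivative, once boundary terms are included, goes back at least to Huster et al. (2018). Nakhleh and Nowak (2026) show that depth enlarges univariate norm-bounded ReLU classes by at most a constant factor. A comparison up to a constant does not locate the minimizers. We show that with many tasks the factor tends to one.

**Low-rank bias:** Timor et al. (2023) and Jacot (2023a,b) show that very deep minimum-norm networks have layers of approximately low rank. Parkinson et al. (2023) prove a bias toward single-index functions when the added layers are linear. The closest work to Section 4 is Jacot (2023a). It shows that on a fixed dataset, minimizers become approximately rank one as $L\to\infty$, with an exponentially small second singular value of the Jacobian. It also bounds the cost of rank-one interpolants from below by a traveling salesman length. Our proof uses the same exponential decay. Those results do not identify the scalar feature or the function applied to it, and we determine both asymptotically.

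## 3 Univariate Deep Multi-Task Solutions

Let $d=1$ and $x_1<\dots<x_N$. The connect-the-dots interpolant $f_{\mathcal D}$ has slopes and slope changes
$$
s_i=\frac{y_{i+1}-y_i}{x_{i+1}-x_i},\qquad \mu_i=s_i-s_{i-1}\quad(2\le i\le N-1).
$$
Set $\mu_1=\mu_N=0$. Let $\hat\mu_i=\mu_i/\|\mu_i\|$, with $\hat\mu_i=0$ when $\mu_i=0$. The optimal shallow cost is $V=\sum_i\|\mu_i\|$, which we assume is positive. Define the *effective number of tasks* by
$$
T_{\rm eff}=\frac1{\|M\|_{\rm op}},\qquad M=\frac1V\sum_i\mu_i\hat\mu_i^\top .
$$
The matrix $M$ is positive semidefinite with trace one, so $1\le T_{\rm eff}\le T$. We measure how far an interpolant $f$ departs from a straight line on the $i$th interval by
$$
\operatorname{dev}_i(f)=\max_{x\in[x_i,x_{i+1}]}\frac{\|f(x)-f_{\mathcal D}(x)\|}{x_{i+1}-x_i}.
$$

### 3.1 Characterization at Every Depth

**Theorem 3.1.** *For every $L\ge2$, every solution $f$ of (3) satisfies*
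$$
\big(1-4T_{\rm eff}^{-1/2}\big)V\le P\le V
$$
*and*
$$
\sum_{i=1}^{N-1}\|\hat\mu_i-\hat\mu_{i+1}\|^2\operatorname{dev}_i(f)\le30\,T_{\rm eff}^{-1/4}\,V .
$$

For nonzero slope changes, the weight $\|\hat\mu_i-\hat\mu_{i+1}\|^2$ vanishes exactly when they are aligned. This is the case in which shallow solutions are already non-unique.

Our statistical results use the label model
$$
y_{it}=F_t(x_i)+\sigma\varepsilon_{it}. \tag{4}
$$
Here $\sigma>0$ is fixed, and the $\varepsilon_{it}$ are independent standard Gaussians, independent of the inputs. The deterministic targets $F=(F_1,\dots,F_T)$ are bounded and Lipschitz, with constants independent of $t$ and $N$. They may be identical or unrelated.

**Corollary 1.** *Let $x_i=i/N$, let the labels follow (4), and let $N,T\to\infty$ at any relative rate. With probability tending to one, every solution at every depth satisfies $\|f(x)-f_{\mathcal D}(x)\|^2/T=o(1)$ uniformly on all but $o(N)$ of the intervals $[x_i,x_{i+1}]$.*

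**Remark 1.** Without diversity, depth can lower the cost by a constant factor. The single task with labels $0,0,1,0,0$ at the inputs $-2,\dots,2$ has $V=4$. The three-layer network $(1-(x)_+-(-x)_+)_+$ fits it with $P=2$.

Appendix A.1 proves the theorem and its corollary. The main idea is to distinguish the knots that the last hidden layer creates from those it inherits.

For a continuous piecewise linear (CPWL) function $g$ on a compact interval, let $g''$ be the measure of its slope changes at interior knots. Let $\mathrm{TV}^2(g)$ be the sum of their Euclidean norms. If $g$ is scalar with successive slopes $m_1,\dots,m_r$, define
$$
a(g)=\tfrac12\Big(|m_1|+\sum_j|m_{j+1}-m_j|+|m_r|\Big).
$$
For vector-valued $c$, put $a(c)=(\sum_ka(c_k)^2)^{1/2}$. These are seminorms that vanish on constants, and a straight path of unit speed has $a=1$. The first inequality below is the observation of Huster et al. (2018).

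**Lemma 3.2.** *For scalar CPWL $g$, we have $a(g_+)\le a(g)$ and*
$$(g_+)''=\mathbf 1_{\{g>0\}}\,g''+\nu,$$
*where $\nu$ is a nonnegative measure of mass at most $a(g)$. For vector-valued CPWL $c$, we have $a(c_+)\le a(c)$ and $a(Wc+b)\le\|W\|_F\,a(c)$.*

*Proof.* Let $G$ be $g'$ extended by zero to $\mathbb R$. Its total variation is $\operatorname{TV}(G)=2a(g)$. Let $I_1,I_2,\dots$ be the components of $\{g>0\}$ from left to right. The last slope on $I_r$ is negative and the first slope on $I_{r+1}$ is positive. The variation of $G$ between them is therefore at least the sum of their absolute values. Since $G$ also starts and ends at zero,
$$
2a(g_+)\le\sum_r\operatorname{TV}(G\mathbf 1_{I_r})\le\operatorname{TV}(G)=2a(g).
$$
The measure $\nu$ is carried by the endpoints of the $I_r$ that are interior to the domain. Each $I_r$ contributes the positive slope with which $g$ leaves zero and the magnitude of the negative slope with which it returns. Their sum is at most $\frac12\operatorname{TV}(G\mathbf 1_{I_r})$, which bounds the mass of $\nu$. The vector statements follow coordinatewise, using Cauchy–Schwarz on each row of $W$. ∎

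**Lemma 3.3.** *Consider a normalized univariate network of any depth, restricted to a compact interval. For every matrix $B$,*
$$
\mathrm{TV}^2\big(B(z_{L-1})_+\big)\le\|B\|_F+2\|B\|_{\rm op}.
$$

*Proof.* Write $g=z_{L-1}=W_{L-1}c+b_{L-1}$, where $c$ is the input to that layer. Iterating Lemma 3.2 gives $a(c)\le1$ and $a(g)\le1$. The same lemma gives
$$(Bg_+)''=\sum_jB_j\nu_j+BDg'',$$
where $B_j$ is the $j$th column of $B$ and $D(x)=\operatorname{diag}(\mathbf 1_{\{g_j(x)>0\}})$. The first term has mass at most $\sum_j\|B_j\|a(g_j)\le\|B\|_F$. The second has mass at most $\|B\|_{\rm op}\mathrm{TV}^2(g)$. Summing over the columns of $W_{L-1}$,
$$\mathrm{TV}^2(g)\le\sum_k\|(W_{L-1})_k\|\cdot2a(c_k)\le2.\qquad∎$$

All the inherited knots are thus paid for by the *operator* norm of the output weights. Discarding the top few singular directions of $W_L$ makes this norm small compared with $P$. When the tasks are diverse, those directions carry little of $V$.

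## 4 Multivariate Deep Multi-Task Solutions

We now take independent inputs $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ is fixed and positive definite with largest eigenvalue $\lambda_1$. The labels follow (4). In this section the network has no residual connection, so $A=0$. The symbols $\mathbb P_x$ and $\mathbb E_x$ refer to a fresh input $x\sim\mathcal N(0,\Sigma)$.

Any scalar feature $u:\mathbb R^d\to\mathbb R$ gives a way to connect the dots. Number the data so that $u(x_1)\le\dots\le u(x_N)$, breaking ties arbitrarily. When $u(x_i)<u(x)<u(x_{i+1})$, set
$$
f_{\mathcal D,u}(x)=(1-\tau)y_i+\tau y_{i+1},\qquad\tau=\frac{u(x)-u(x_i)}{u(x_{i+1})-u(x_i)}.
$$

**Theorem 4.1.** *Fix $d\ge4$. Let $N\to\infty$ with $T/\log N\to\infty$ and $L/\log^2N\to\infty$. With probability tending to one, the following hold uniformly over all solutions $f$ of (3).*

*(i) The cost is*
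$$P=\Big(\sqrt{\tfrac{3}{2\pi\lambda_1}}+o(1)\Big)\,\sigma\sqrt T\,N^2 .$$

*(ii) There are a 1-Lipschitz feature $u$ and a set $\Omega\subset\mathbb R^d$ with $\mathbb P_x(\Omega)=1-o(1)$ such that*
$$\sup_{x\in\Omega}\ \frac1T\|f(x)-f_{\mathcal D,u}(x)\|^2=o(1).$$

*(iii) There is a unit vector $w$ with $\Sigma w=\lambda_1w$ such that $\mathbb E_x\big(u(x)-w^\top x\big)^2=o(1)$.*

Connect-the-dots interpolation minimizes the Sobolev $H^1$ seminorm. The kernel description found by Nakhleh et al. (2024) for one input therefore reappears here, in the coordinate $u$. The labels can influence the order of points whose values of $u$ are close, but they cannot move $u$ out of the top eigenspace.

**Corollary 2.** *In Theorem 4.1, the set $\Omega$ can be chosen so that*
$$
\frac1T\,\mathbb E_x\big[\|f(x)-F(x)\|^2\mathbf 1_\Omega\big]=\frac23\sigma^2+\frac2T\,\mathbb E_x\big\|F(x)-\mathbb E_x[F(x)\mid w^\top x]\big\|^2+o(1).
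$$
*In particular, the right side is a lower bound on the excess risk per task.*

For example, suppose every task has the same target, which depends only on a principal component of smaller variance. However small $\sigma>0$ is, the limiting excess risk is then more than twice that of the best constant predictor.

**Remark 2.** The proofs apply to every interpolating network whose cost is within a factor $1+o(1)$ of optimal. The depth requirement is sharp up to the power of the logarithm. Indeed, one can carry four input coordinates through the first $L-2$ layers, at a factor $2$ per layer, and fit the labels with Lemma A.2 below. This gives $P=O(2^L\sqrt T\,N^{7/8}\log^2N)$, so (i) fails for $L\le\log_2N$.

Appendix A.2 contains the proofs. There are four main steps.

1. A small shallow network moves the projected inputs into locally equal spacing. This gives the upper bound in (i).
2. Any network of that cost has a block of about $\log N$ layers that nearly preserves most distances between training points. Lemma 3.2 prevents this block from folding the bulk of the data, while each of its layers at least halves areas. The block therefore maps the bulk very close to the image of one line segment.
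3. Along this segment the network is univariate. Lemma 3.3 shows that its cost is asymptotically at least $\sigma\sqrt{6T}\sum_i1/\Delta_i$, where the sum runs over most of the gaps $\Delta_i$ between consecutive values of $u$.
4. Gaussian isoperimetry bounds this sum from below by $(1-o(1))N^2/(2\sqrt{\pi\lambda_1})$. This matches the first step, so all the inequalities are nearly tight, and their tightness identifies $u$ and $f$.

## 5 Conclusion and Discussion

Connect-the-dots interpolation describes minimum-norm multi-task networks well beyond the shallow univariate setting. With diverse tasks, the knots inherited from earlier layers give almost no saving in cost. With enough depth, a multivariate network also reduces its input to one coordinate. Together these facts determine the global minimizers of (2) to leading order.

Our conclusions are approximate and averaged over tasks, so they do not assert uniqueness or control a designated task. They concern global and near-global minimizers, which gradient descent need not reach. We have not settled the dimensions $d=2,3$, where our method of equalizing the gaps is too expensive, or the depths between $\log N$ and $\log^2N$.

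## Appendix A. Proofs of Main Results

We repeatedly use the following standard rescaling. A shallow network $\sum_kv_k(w_k^\top x+b_k)_+$ with $\|w_k\|=1$ can be written with two weight matrices whose Frobenius norms have product $\sum_k\|v_k\|$. To do so, give the input and output weights of neuron $k$ the same norm $\|v_k\|^{1/2}$.

### A.1 Proof of Theorem 3.1

The next lemma is used in both main theorems.

**Lemma A.1.** *Let $f$ be a normalized univariate network of cost $P$ that interpolates $(x_i,y_i)_{i\le N}$. For an integer $k\ge1$, let $Q$ be the orthogonal projection onto the top $k$ left singular directions of $W_L$, with $Q=I$ if $k\ge T$. Put $\Pi=I-Q$. For vectors $\eta_i$ with $\|\eta_i\|\le1$ and $\eta_1=\eta_N=0$, set*
$$S=\sum_i\langle\eta_i,\Pi\mu_i\rangle .$$
*Then $S\le(1+2/k)P$. If $S\ge(1-\epsilon)P$ for some $\epsilon\in[1/k,1]$, then also*
$$
\sum_i\|\eta_i-\eta_{i+1}\|^2\operatorname{dev}_i(f)\le20\sqrt\epsilon\,P,\qquad\sum_i\|\mu_i\|\le(1+16\sqrt\epsilon)P .
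$$

*Proof.* Let $\rho=\|QW_L\|_F/P$. Then $\|\Pi W_L\|_F=P\sqrt{1-\rho^2}$ and $\|\Pi W_L\|_{\rm op}\le\rho P/\sqrt k$. On $[x_1,x_N]$, Lemma 3.3 and Cauchy–Schwarz give
$$
\mathrm{TV}^2(\Pi f)\le P\Big(\sqrt{1-\rho^2}+\frac{2\rho}{\sqrt k}\Big)\le\Big(1+\frac2k\Big)P,\qquad\mathrm{TV}^2(Qf)\le3\rho P. \tag{5}
$$
Let $\eta(x)$ be the connect-the-dots interpolant of the $\eta_i$. Integration by parts gives
$$
S=\int\langle\eta,\Pi f''\rangle\le\int\|\eta\|\,d|\Pi f''|\le\mathrm{TV}^2(\Pi f), \tag{6}
$$
which proves the first claim.

Now suppose $S\ge(1-\epsilon)P$. By (5) and (6), $1-\epsilon\le1-\rho^2/2+2\rho\sqrt\epsilon$. Hence $\rho\le(2+\sqrt6)\sqrt\epsilon$, and $\mathrm{TV}^2(Qf)\le14\sqrt\epsilon\,P$. Applying (6) with $I$ in place of $\Pi$ and with $\hat\mu_i$ in place of $\eta_i$ gives
$$\sum_i\|\mu_i\|\le\mathrm{TV}^2(f)\le(1+2\epsilon+14\sqrt\epsilon)P\le(1+16\sqrt\epsilon)P.$$

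On $(x_i,x_{i+1})$, let $\tau\in(0,1)$ be the relative position of $x$. Then $\|\eta\|^2\le1-\tau(1-\tau)\|\eta_i-\eta_{i+1}\|^2$, so
$$\tau(1-\tau)\|\eta_i-\eta_{i+1}\|^2\le2(1-\|\eta\|).$$
A knot at relative position $\tau$ with slope change $v$ moves a function away from its chord by at most $(x_{i+1}-x_i)\tau(1-\tau)\|v\|$. Consequently
$$\operatorname{dev}_i(f)\le\int_{(x_i,x_{i+1})}\tau(1-\tau)\,d\big(|\Pi f''|+|Qf''|\big).$$
Multiply by $\|\eta_i-\eta_{i+1}\|^2$ and sum over $i$. By (6), the $\Pi$ part is at most $2(\mathrm{TV}^2(\Pi f)-S)\le6\epsilon P$. Since $\tau(1-\tau)\|\eta_i-\eta_{i+1}\|^2\le1$, the $Q$ part is at most $14\sqrt\epsilon\,P$. ∎

**The cost and the deviation.** Pass $x$ through $L-2$ layers consisting of one neuron of weight one, with biases that keep it active on the data. Let the last two layers compute $\sum_i\mu_i(x-x_i)_+$, and let the residual connection and output bias supply the affine part of $f_{\mathcal D}$. This shows that $P\le V$.

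Put $\epsilon=2T_{\rm eff}^{-1/2}$ and $k=\lceil T_{\rm eff}^{1/2}\rceil$. Apply Lemma A.1 with $\eta_i=\hat\mu_i$. Then
$$S=V\big(1-\operatorname{tr}(QM)\big)\ge V(1-k/T_{\rm eff})\ge(1-\epsilon)V.$$
Since $S\le(1+2/k)P\le P+\epsilon V$, we obtain $P\ge(1-2\epsilon)V$.

If $\epsilon\le1$, the lemma bounds the weighted sum of deviations by $20\sqrt\epsilon\,V\le30T_{\rm eff}^{-1/4}V$. If $\epsilon>1$, the chord estimate above and Lemma 3.3 bound it by $\mathrm{TV}^2(f)\le3V$, which also suffices. ∎

**Proof of Corollary 1.** Divide the labels by $\sigma\sqrt T$. The noise vectors become $\xi_i\sim\mathcal N(0,I/T)$, and
$$\mu_i=N(\xi_{i+1}-2\xi_i+\xi_{i-1})+O(1).$$
With probability tending to one, the law of large numbers gives $V=(\sqrt6+o(1))N^2$, and $\langle\hat\mu_i,\hat\mu_{i+1}\rangle=-2/3+o(1)$ for all but $o(N)$ indices. Also with probability tending to one, the Gaussian matrix $\Xi$ with rows $\xi_i$ has $\|\Xi\|_{\rm op}=O(1+\sqrt{N/T})=o(\sqrt N)$. For every unit vector $v$,
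$$V\,v^\top Mv\le\sum_i|\langle v,\mu_i\rangle|\le4N^{3/2}\|\Xi\|_{\rm op}+O(N)=o(N^2).$$
Thus $T_{\rm eff}\to\infty$. By Theorem 3.1, the maximal errors $\operatorname{dev}_i(f)/N$ sum to $o(N)$ over the indices above. Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 4.1 and Corollary 2

We first bound the cost of fitting arbitrary bounded values with a shallow network. The argument uses the Radon representation of Ongie et al. (2020). The embedding of $H^{(d+3)/2}$ that it reproves is known (Bach, 2017; Mao et al., 2024). Below, $C$ denotes constants depending only on $d,\Sigma,\sigma$ and the bounds on the $F_t$.

**Lemma A.2.** *Let $d\ge4$. With probability tending to one, the following holds for all vectors $c_1,\dots,c_N$ of norm at most one in any Euclidean space. There is a function $b+\sum_kv_k(w_k^\top x+b_k)_+$ that equals $c_i$ at each $x_i$, has at most $N^2+1$ neurons, and satisfies $\|w_k\|=1$ and*
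$$\sum_k\|v_k\|\le N^{7/8}\log^2N .$$

*Proof.* Let $r_i=\min(1,\min_{j\ne i}\|x_i-x_j\|)$. For $\delta\in\{1,\frac12,\frac14,\dots\}$, put $S_\delta=\{i:\delta\le r_i<2\delta\}$. The input density is bounded, so $\mathbb E|S_\delta|\le\min(N,CN^2\delta^d)$. Since $d\ge4$,
$$\mathbb E\sum_\delta\delta^{-3/2}|S_\delta|^{1/2}\le CN^{1/2+3/(2d)}\le CN^{7/8}.$$
With probability tending to one, this sum is at most $N^{7/8}\log N$ and all $\|x_i\|\le R:=\log N$.

Fix a smooth function $\chi$ supported in the ball of radius $1/3$, with $\chi(0)=1$. Set
$$g_\delta(x)=\sum_{i\in S_\delta}c_i\,\chi\big((x-x_i)/\delta\big),\qquad g=\sum_\delta g_\delta.$$
Then $g(x_i)=c_i$. The terms of $g_\delta$ have disjoint supports, so $\|g_\delta\|_{H^s}\le C\delta^{d/2-s}|S_\delta|^{1/2}$ for $s=0$ and $s=d$. Hölder's inequality in the Fourier domain extends this to all intermediate $s$. Hence $\|g\|_{H^{(d+3)/2}}\le CN^{7/8}\log N$.

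Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{d-1}}g_w(w^\top x)\,dw,\qquad g_w(t)=C_d\int_{\mathbb R}\hat g(rw)|r|^{d-1}e^{irt}\,dr.$$
By Plancherel's theorem,
$$\int\|g_w\|_{H^2(\mathbb R)}^2\,dw\le C\int\|\hat g(\omega)\|^2\|\omega\|^{d-1}(1+\|\omega\|^2)^2\,d\omega\le C\|g\|^2_{H^{(d+3)/2}}.$$
For $|t|\le R$ we have
$$g_w(t)=g_w(-R)+g_w'(-R)(t+R)_++\int_{-R}^Rg_w''(s)(t-s)_+\,ds,$$
and the ReLU coefficients here have total norm at most $C\sqrt R\,\|g_w\|_{H^2}$. On the data, $g$ is therefore a constant plus a mixture of neurons of total weight at most $CN^{7/8}\log^{3/2}N$. The values of these neurons on the data lie in $(\operatorname{span}_ic_i)^N$, which has dimension at most $N^2$. Carathéodory's theorem reduces the mixture to $N^2+1$ neurons without increasing its weight. ∎

**Normalization and conventions.** Rescale the inputs so that $\lambda_1=1$, and divide the labels and targets by $\sigma\sqrt T$. Now $y_i=F(x_i)+\xi_i$, where $\xi_i\sim\mathcal N(0,I/T)$ and $F$ is bounded by $C$ and $C$-Lipschitz in the Euclidean norm. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
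$$\kappa=\int\varphi^2=\frac1{2\sqrt\pi}.$$
Claim (i) becomes $P=(\sqrt6\kappa+o(1))N^2$.

Fix a unit top eigenvector $w_0$ of $\Sigma$. Partition $\mathbb R$ into cells of length $h=N^{-9/10}$, and let $n_c$ count the values $w_0^\top x_i$ in cell $c$. With probability tending to one, the conclusion of Lemma A.2 holds along with the following, at deterministic rates.

- **(E1)** Uniformly in $i,j$, we have $\langle\xi_i,\xi_j\rangle=\mathbf 1_{i=j}+o(1)$ and $\langle\xi_i,F(x_j)\rangle=o(1)$.
- **(E2)** All $\|x_i\|\le\log N$, and the empirical law of the inputs is within $o(1)$ of $\mathcal N(0,\Sigma)$ in the 2-Wasserstein distance.
- **(E3)** $\sum_cn_c^2/h\le(\kappa+o(1))N^2$.

Property (E1) follows from a union bound because $T\gg\log N$, and (E2) is standard. For (E3), the histogram density has squared $L^2$ norm $\sum_cn_c^2/(N^2h)$. Its mean has norm at most $\|\varphi\|_2$, and its integrated variance is at most $1/(Nh)$.

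Fix an arbitrary sequence of datasets with these properties and an arbitrary sequence of normalized solutions. Since both sequences are arbitrary, the conclusions will hold uniformly. We say that a statement holds *for most $i$* if it holds uniformly outside a set of $o(N)$ indices. By (E1), $\|y_i\|\le C$, and $\|y_i-y_j\|\ge1$ for $i\ne j$.

**Step 1: an upper bound on the cost.** Cover the ball of radius $\log N$ by $O(\log^{2d}N)$ disjoint cubes of side $1/\log N$. List the $n_c$ points of each cell so that points from the same cube are consecutive. Assign to the $j$th point the position at distance $(j-\frac12)h/n_c$ from the left end of the cell.

This moves each $w_0^\top x_i$ by at most $h$. By Lemma A.2, a shallow network of weight at most $hN^{7/8}\log^2N=o(1)$ produces these displacements. One more neuron produces $w_0^\top x$ on the data. Thus two layers of cost $1+o(1)$ compute the assigned positions. Carry this scalar through $L-4$ layers of weight one, and connect the dots with the last two layers. The total cost is
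$$(1+o(1))\Big(\|s_1\|+\sum_i\|\mu_i\|\Big),$$
where the slopes now refer to the assigned positions.

If a point and both its neighbors lie in the same cell $c$ and the same cube, then (E1) gives
$$\|\mu_i\|=\frac{n_c}h\|y_{i+1}-2y_i+y_{i-1}\|=(\sqrt6+o(1))\frac{n_c}h.$$
Each cell has $O(\log^{2d}N)$ other points. The gaps next to them are at least $h/(2n_c)$, so each contributes at most $Cn_c/h$. These points and $\|s_1\|$ contribute $O(Nh^{-1}\log^{2d}N)=o(N^2)$ in total. By (E3),
$$
P\le(\sqrt6\kappa+o(1))N^2. \tag{7}
$$

**Step 2: a block that preserves most distances.** For $i\ne j$, the distance $\|z_\ell(x_i)-z_\ell(x_j)\|$ is nonincreasing over $1\le\ell\le L-1$ and lies in $[1/P,\,2\log N]$. By (7), its logarithm decreases by at most $3\log N$ in total.

Split these layers into blocks of length $m=\lceil3\log_2N\rceil$. The number of blocks divided by $\log N$ tends to infinity. So over some block, from layer $\ell$ to layer $\ell+m\le L-1$, the average over pairs of the log-distance decreases by $o(1)$.

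Let $\mathcal B$ be the composition of the $m$ maps $z\mapsto W_jz_++b_j$ in this block, so that $z_{\ell+m}=\mathcal B(z_\ell)$. Write $\zeta_i=z_\ell(x_i)$. By Markov's inequality, there is $\beta\to0$ such that all but $\beta^2N^2$ ordered pairs are *preserved*, meaning that
$$\|\mathcal B(\zeta_i)-\mathcal B(\zeta_j)\|\ge(1-\beta^2)\|\zeta_i-\zeta_j\|.$$
Enlarge $\beta$ if necessary so that $\beta N\to\infty$ and the Wasserstein distance in (E2) is $o(\beta)$.

Suppose that $\|W\|_F=1$, $\|v\|\le1$ and $\|Wv\|\ge1-\beta^2$. The squared singular values of $W$ after the first then sum to at most $2\beta^2$. It follows that, up to sign, $v$ and $Wv$ are within $O(\beta)$ of the top right and left singular vectors of $W$.

Let $e$ be the top right singular vector of $W_{\ell+1}$, and let $e'$ be the top left singular vector of $W_{\ell+m}$. Put $U=\langle e',\mathcal B(\cdot)\rangle$. For a preserved pair, let $v=(\zeta_i-\zeta_j)/\|\zeta_i-\zeta_j\|$. The first ReLU sends this difference to $Dv$, where $D$ is diagonal with entries in $[0,1]$. Thus $\|v-Dv\|^2\le1-\|Dv\|^2\le2\beta^2$. Applying the previous paragraph to the first and last matrices of the block gives an absolute constant $C_0$ such that
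$$
\min_\pm\|v\mp e\|\le C_0\beta,\qquad|U(\zeta_i)-U(\zeta_j)|\ge(1-C_0\beta)\|\zeta_i-\zeta_j\|. \tag{8}
$$

Order the $\zeta_i$ by $\langle e,\zeta_i\rangle$. Call a point *regular* if it has at most $\beta N$ non-preserved partners. At most $\beta N$ points are not regular. Among the lowest $\lceil4\beta N\rceil$ points, we can therefore choose a preserved pair of regular points $p_0,p$, listed in increasing order. Choose $q,q_0$ in the same way among the highest $\lceil4\beta N\rceil$ points. Let $\mathcal J$ index the points outside these two extreme groups that form preserved pairs with both $p$ and $q$. Then $n:=|\mathcal J|=N-o(N)$.

For small $\alpha$, the cone $\mathcal C_\alpha=\{v:\big\|v-\|v\|e\big\|\le\alpha\|v\|\}$ is convex. By (8), the vectors $p-p_0$ and $q_0-q$ lie in $\mathcal C_{C_0\beta}$. So do $\zeta_i-p$ and $q-\zeta_i$ for $i\in\mathcal J$. Define
$$\mathcal K=(p+\mathcal C_{2C_0\beta})\cap(q-\mathcal C_{2C_0\beta}).$$
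This convex set contains $p$, $q$ and every $\zeta_i$ with $i\in\mathcal J$.

**Step 3: reduction to a univariate network.** Fix $z\in\mathcal K$. Let $c$ be the polygonal path $p_0\to p\to z\to q\to q_0$, parametrized by arc length. It is the sum of a straight path with velocity $e$ and four ramps, each with velocity of norm at most $2C_0\beta$. Lemma 3.2 gives
$$a(U\circ c)\le a(c)\le1+8C_0\beta.$$

By (8), $U\circ c$ has a slope $s_-$ on the first leg and a slope $s_+$ on the last leg, both of magnitude at least $1-C_0\beta$. These slopes do not depend on $z$. Choose the sign of $e'$ so that $s_->0$. Every slope $s$ on the two middle legs satisfies
$$|s_-|+|s_--s|+|s-s_+|+|s_+|\le2a(U\circ c).$$
This forces $s_+>0$, and then $s\ge s_-+s_+-a(U\circ c)$. Since $U$ is 1-Lipschitz, we obtain, for every $z\in\mathcal K$,
$$
U\text{ increases at a rate in }[1-10C_0\beta,\,1]\text{ along }[p,z]\text{ and }[z,q]. \tag{9}
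$$
In particular, there is a unique $z^*\in[p,q]$ with $U(z^*)=U(z)$. We claim that
$$
\|\mathcal B(z)-\mathcal B(z^*)\|\le2^{1-m}\|q-p\|. \tag{10}
$$

Assume that the triangle $pzq\subset\mathcal K$ is nondegenerate, since otherwise $z=z^*$. Put $\bar e=(q-p)/\|q-p\|$. The triangle splits into finitely many polygons on which $\mathcal B$ is affine. On each of them, the linear part $J$ is a product of the $m$ weight matrices and diagonal matrices with entries in $\{0,1\}$.

At an interior point $z'$ of a polygon, the direction of $z'-p$ is within $4C_0\beta$ of $\bar e$. Applying (9) to $z'$ gives $\langle e',J\bar e\rangle\ge1/2$. Hence $U$ is strictly increasing on every section of the triangle parallel to $\bar e$. By (9), its values at the two ends of a section lie on either side of $U(z)$. Each section therefore contains exactly one point where $U=U(z)$. These points form a polygonal path from $z^*$ to $z$.

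Parametrize this path by its height above $[p,q]$, and let $v$ be its velocity. Then $\|\bar e\wedge v\|=1$ and $Jv\perp e'$. A matrix of Frobenius norm one multiplies areas by at most the product of its two largest singular values, which is at most $1/2$. Therefore
$$\tfrac12\|Jv\|\le\|J\bar e\wedge Jv\|\le2^{-m}.$$
The height of the triangle is at most $\|q-p\|$, so integration proves (10).

Define the 1-Lipschitz feature $u(x)=U(z_\ell(x))$. Subtract a constant from both $u$ and $U$ so that $\mathbb E_xu=0$. Let $\gamma(t)$ be the output of the network when $z_\ell$ is replaced by $p+t\bar e$. This is a normalized univariate network of cost $P$. When $z_\ell(x)\in\mathcal K$, define $t(x)\in[0,\|q-p\|]$ by $U(p+t(x)\bar e)=u(x)$. The layers after the block form a $P$-Lipschitz map, so (7) and (10) give
$$
\|f(x)-\gamma(t(x))\|\le CN^2\cdot N^{-3}\log N=o(1)\qquad\text{whenever }z_\ell(x)\in\mathcal K. \tag{11}
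$$

**Step 4: the matching lower bound.** Number the points of $\mathcal J$ as $1,\dots,n$ in increasing order of $u_i=u(x_i)$. These values are distinct by (11), since the labels are separated. Put $t_i=t(x_i)$ and $\Delta_i=u_{i+1}-u_i$. By (9) and (11), uniformly in $i$,
$$t_{i+1}-t_i=(1+o(1))\Delta_i,\qquad\gamma(t_i)=y_i+o(1).$$
We apply Lemma A.1 to $\gamma$ and the data $(t_i,\gamma(t_i))$. From now on, $\mu_i$ denotes the slope changes of these data.

By (E1), the Gram matrix of the $\xi_i$ has operator norm $o(N)$. If $k\to\infty$ slowly enough, then $\sum_i\|Q\xi_i\|^2=o(N)$, so $\|Q\xi_i\|=o(1)$ for most $i$. Call $i\in\{2,\dots,n-1\}$ *admissible* if this holds at $i-1$, $i$ and $i+1$. For admissible $i$, let $\eta_i$ be the unit vector in the direction of $\xi_{i+1}-2\xi_i+\xi_{i-1}$. Otherwise let $\eta_i=0$. For admissible $i$, (E1) gives
$$
\langle\eta_i,\Pi\mu_i\rangle=\Big(\frac{\sqrt6}2+o(1)\Big)\Big(\frac1{\Delta_{i-1}}+\frac1{\Delta_i}\Big). \tag{12}
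$$
Let $\mathcal E$ be the set of $i$ such that both $i$ and $i+1$ are admissible. It contains most $i$. Lemma A.1 and (7) give
$$
(\sqrt6-o(1))\sum_{i\in\mathcal E}\frac1{\Delta_i}\le S\le(1+o(1))P\le(\sqrt6\kappa+o(1))N^2. \tag{13}
$$

To bound the left side from below, we use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). It states that the closed $r$-neighborhood of a Borel set of standard Gaussian measure $\Phi(s)$ has measure at least $\Phi(s+r)$. Let $H$ be the distribution function of $u(x)$, and let $H^{-1}$ be its quantile function. Applied to the sublevel sets of the 1-Lipschitz function $u\circ\Sigma^{1/2}$, the inequality shows that $\psi=H^{-1}\circ\Phi$ is 1-Lipschitz. Thus $u(x)$ has the law of $\psi(Z)$, where $Z$ is standard normal and $0\le\psi'\le1$.

Let $\mathcal I=\varphi\circ\Phi^{-1}$ and $\omega_i=\mathcal I(i/n)$. The function $\mathcal I^2$ is Lipschitz on $[0,1]$, and $\int_0^1\mathcal I=\kappa$. Let $H_n$ be the empirical distribution function of $u_1,\dots,u_n$. By (E2) and Cauchy–Schwarz, deleting $o(N)$ inputs changes their empirical law by $o(1)$ in the 1-Wasserstein distance. Since $u$ is 1-Lipschitz, $\int|H_n-H|=o(1)$. Hence
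$$
\sum_{i=1}^{n-1}\omega_i^2\Delta_i=\int\mathcal I(H_n)^2=\int\mathcal I(H)^2+o(1)=\kappa-\int\varphi^2(1-\psi')+o(1),
$$
where the last equality is the change of variables by $\psi$. Put $\alpha_i=n\omega_i\Delta_i$. Expanding the square and using $\frac1n\sum_{\mathcal E}\omega_i=\kappa+o(1)$ gives
$$
\frac1n\sum_{i\in\mathcal E}\omega_i\frac{(1-\alpha_i)^2}{\alpha_i}+\int\varphi^2(1-\psi')\le\frac1{n^2}\sum_{i\in\mathcal E}\frac1{\Delta_i}-\kappa+o(1). \tag{14}
$$

Both terms on the left of (14) are nonnegative. By (13), the right side is at most $o(1)$. So both terms tend to zero, and every inequality in (13) is asymptotically an equality. This proves **(i)** and shows that $S=(1-o(1))P$.

For fixed $\epsilon>0$, the $\omega_i$ are bounded away from zero on $\epsilon n\le i\le(1-\epsilon)n$. Letting $\epsilon$ decrease slowly, we obtain from (14) that
$$
\Delta_i=\frac{1+o(1)}{n\omega_i}\quad\text{for most }i. \tag{15}
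$$
The same truncation and Markov's inequality give the implication
$$
r_i\ge0,\quad\sum_ir_i=o(N^2)\quad\Longrightarrow\quad\Delta_ir_i=o(1)\text{ for most }i. \tag{16}
$$

**Step 5: the feature is a principal component.** By (14), $\psi'\to1$ in $L^1$ on bounded intervals. Since $\psi$ is 1-Lipschitz, $\mathbb E_xu^2=\operatorname{Var}\psi(Z)\to1$.

Expand $\tilde u=u\circ\Sigma^{1/2}$ into its Hermite components $\tilde u_j$ of degree $j\ge1$. Then
$$\sum_j\|\tilde u_j\|^2\to1,\qquad\sum_jj\|\tilde u_j\|^2=\mathbb E\|\nabla\tilde u\|^2\le1.$$
So $\tilde u$ is within $o(1)$ in $L^2$ of its linear part, and the coefficient vector $\Sigma^{1/2}\mathbb E_x\nabla u$ of that part has norm tending to one. Since $\|\mathbb E_x\nabla u\|\le1$, the vector $\mathbb E_x\nabla u$ is within $o(1)$ of a unit vector $w$ with $\Sigma w=w$. This proves **(iii)**.

Because $u$ and $w^\top x$ are 1-Lipschitz, their difference tends to zero uniformly on bounded sets. In particular, $u_i=w^\top x_i+o(1)$ for most $i$. Also $H_n\to\Phi$ uniformly, so $\Phi(u_i)=i/n+o(1)$. For most $i$, therefore, $\Delta_i=o(1)$ and $\varphi=(1+o(1))\omega_i$ on $[u_i,u_{i+1}]$. By (15),
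$$
\mathbb P_x\big(u_i<w^\top x<u_{i+1}\big)=\frac{1+o(1)}n\quad\text{for most }i. \tag{17}
$$

**Step 6: straight lines between consecutive labels.** For $i\in\mathcal E$, (E1) gives $\|\eta_i-\eta_{i+1}\|^2=10/3+o(1)$. Since $S=(1-o(1))P$ and $k\to\infty$, Lemma A.1 yields
$$\sum_{i\in\mathcal E}\operatorname{dev}_i(\gamma)=o(N^2),\qquad\sum_i\big(\|\mu_i\|-\langle\eta_i,\Pi\mu_i\rangle\big)=o(N^2).$$
Apply (16) to the first sum. For most $i$, the curve $\gamma$ is within $o(1)$ of its chord on $[t_i,t_{i+1}]$. By (9), relative positions in this interval measured by $t$ and by $u$ differ by $O(\beta)$. Together with (11), this shows that for most $i$,
$$
f(x)=(1-\tau)y_i+\tau y_{i+1}+o(1)\quad\text{whenever }z_\ell(x)\in\mathcal K,\ \ u(x)=u_i+\tau\Delta_i,\ \ 0<\tau<1. \tag{18}
$$

Next apply (16) to the second sum. By (15), $\Delta_{i-1}/\Delta_i=1+o(1)$ for most $i$. Using (12), we get $\|y_{i+1}-2y_i+y_{i-1}\|^2=6+o(1)$ for most $i$. By (E1), the noise alone accounts for this value. So the second differences of the sequence $F(x_i)$ are $o(1)$ for most $i$.

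For any fixed integer $r$, it follows that $F(x_{i+r})-F(x_i)=r\big(F(x_{i+1})-F(x_i)\big)+o(1)$ for most $i$. Since $F$ is bounded and $r$ is arbitrary,
$$
F(x_{i+1})=F(x_i)+o(1)\quad\text{for most }i. \tag{19}
$$

Call $(u_i,u_{i+1})$ *good* if $i$ satisfies all the preceding statements made for most $i$, and its closure contains no value $u(x_j)$ of a training point outside $\mathcal J$. All but $o(N)$ intervals are good.

**Step 7: fresh inputs.** Let $\chi(s,x)$ be measurable, bounded by $C$, and $C$-Lipschitz in $x$. It may depend on $N$ and need not be continuous in $s$. We claim that
$$
\mathbb E_x\,\chi(u(x),x)=\mathbb E_x\,\chi(w^\top x,x)+o(1). \tag{20}
$$
Cover a large fixed ball by cubes of a small fixed side, each with an edge parallel to $w$. On a segment crossing a cube in the direction $w$, the function $u$ is 1-Lipschitz. The image under $u$ of length measure on the segment therefore dominates length measure on the interval between the endpoint values of $u$. Those values are within $o(1)$ of the endpoint values of $w^\top x$. The images of length measure under $u$ and under $w^\top x$ have equal mass, so they differ by $o(1)$ in total variation. Now freeze the Gaussian density and the second argument of $\chi$ on each cube, and sum over the cubes. Letting the side shrink and the ball grow proves (20).

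By (17) and (20), $u(x)$ lies in a good interval with probability $1-o(1)$.

By our choice of $\beta$, we can couple $x$ with a uniformly chosen training input $x_j$ so that $\|x-x_j\|=o(\beta)$ with probability $1-o(1)$. Moreover, $U(p)\le u_1\to-\infty$ and $U(q)\ge u_n\to\infty$, while $H_n\to\Phi$. So with probability $1-o(1)$, we have $j\in\mathcal J$ and $\zeta_j$ is at distance at least one from both $p$ and $q$. The vectors $\zeta_j-p$ and $q-\zeta_j$ lie in $\mathcal C_{C_0\beta}$, and they remain in $\mathcal C_{2C_0\beta}$ after a perturbation of size $o(\beta)$. Hence $z_\ell(x)\in\mathcal K$ with probability $1-o(1)$.

Let $\Omega$ consist of the inputs $x$ within distance $\beta$ of a training input such that $z_\ell(x)\in\mathcal K$ and $u(x)$ lies in a good interval. Then $\mathbb P_x(\Omega)\to1$, and (18) proves **(ii)**. This completes the proof of Theorem 4.1. ∎

**Proof of Corollary 2.** For $s=u_i+\tau\Delta_i$ in a good interval, define
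$$\chi(s,x)=\|F(x_i)-F(x)\|^2+(1-\tau)^2+\tau^2.$$
Set $\chi(s,x)=0$ for all other $s$. Every $x\in\Omega$ is close to a training input, so (E1) gives $\langle\xi_i,F(x)\rangle=o(1)$ uniformly on $\Omega$. By (18) and (19),
$$\|f(x)-F(x)\|^2=\chi(u(x),x)+o(1)\quad\text{on }\Omega.$$
By (20), it remains to compute $\mathbb E_x\chi(w^\top x,x)$.

Write $x=(w^\top x)w+x^\perp$. The two parts are independent because $w$ is an eigenvector of $\Sigma$. Given that $w^\top x$ lies in the good interval $(u_i,u_{i+1})$, the position $\tau$ is asymptotically uniform and $w^\top x=w^\top x_i+o(1)$. By (17),
$$
\mathbb E_x\chi(w^\top x,x)=\frac23+\frac1n\sum_{i=1}^n\mathbb E_x\big\|F(x_i)-F\big((w^\top x_i)w+x^\perp\big)\big\|^2+o(1).
$$
The summand is a bounded Lipschitz function of $x_i$. By (E2), its average can be replaced by its Gaussian expectation with error $o(1)$. That expectation is the mean squared difference of two copies of $F(x)$ that are independent given $w^\top x$. It therefore equals $2\,\mathbb E_x\|F(x)-\mathbb E_x[F(x)\mid w^\top x]\|^2$. Undoing the normalization gives the stated formula. ∎
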